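# Linear Causal Bandits under Persistent Model Fluctuations: Three Regimes of Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal bandits (CBs) model the sequential choice of interventions in a causal system. For linear structural equation models (SEMs) with fluctuating weights, the known regret bounds grow linearly in the deviation budget $C$. They lose the $\sqrt T$ rate when $C\gg\sqrt T$ and are vacuous when $C$ is proportional to the horizon $T$. This paper addresses that range, with regret measured against the best fixed intervention for the weights that actually occur. Two counts govern the answer: the number $P$ of root-to-reward paths, and the number $K$ of sets of non-root nodes that lie on a common path. On every graph with $n$ non-root nodes and depth $L$, an algorithm that does not know $C$ has regret $\mathcal O\big(L\sqrt{nK(T+L^2PC)}\big)$, plus a lower-order term. Conversely, on every graph, regret $\Omega(\sqrt{KT}+2^{-7L}\sqrt{KPC})$ is unavoidable once $C/\sqrt T$ exceeds a graph-dependent constant. Over graphs of in-degree $d$ and fixed depth, with $C=T^\alpha$, the minimax regret is $\tilde\Theta(d^{L/2}\sqrt T)$ for $\alpha<\frac12$, $\Theta(d^{L-1}\sqrt T)$ for $\frac12<\alpha<1$, and $\Theta(d^{3L/2-1}\sqrt T)$ for $\alpha=1$. On a chain, fluctuations in a vanishing fraction of rounds make the problem as hard as an unstructured $2^L$-armed bandit.

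## 1 Motivation and Overview

In a causal bandit, a learner repeatedly intervenes on a network of variables, observes all of them, and tries to make one of them large [1]. There are exponentially many interventions. Small regret is nonetheless possible because the mechanisms of the nodes can be estimated one at a time and then composed. Varici et al. [2] carried this out for linear SEMs with soft interventions.

Yan, Mukherjee, Varici and Tajer [3] asked how much of this survives when each node's weights may depart from a nominal model, subject to a known budget $C$. They proved an upper bound $\tilde{\mathcal O}(d^{L-1/2}(\sqrt{NT}+NC))$ for graphs with $N$ nodes, and later removed the factors of $N$ [4]. Their lower bound is $\Omega(d^{L/2-2}\max\{\sqrt T,d^2C\})$.

**Motivation.** A system that fluctuates in one round out of a hundred has a budget linear in $T$, for which these upper bounds are vacuous. The linear term cannot be removed if the learner is compared with the nominal optimum, since fluctuations can lower the rewards of all interventions together. However, [3] motivates its objective through an oracle that knows the fluctuations. We take that oracle as the benchmark and let it choose the best fixed intervention for the actual weights. The linear lower bound then no longer applies, and one can ask what causal structure is worth at every budget.

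**Objectives.** We have three objectives. (1) Retain $\sqrt T$ regret for all $C\le T$ without knowing $C$. (2) Identify the graph parameters that determine the regret. (3) Determine when observing the intermediate nodes helps.

**Contribution & key observations.** Theorems 6 and 7 give upper and lower bounds of order $\sqrt{K(T+PC)}$ on every graph. Corollary 10 gives the following worst-case rates for $d,L\ge2$, $C=T^\alpha$ and large $T$. The exponent of $d$ is exact in each row.

| Budget | Lower bound | Upper bound |
|---|---|---|
| $\alpha<1/2$ | $\Omega(d^{L/2}\sqrt T)$ | $\tilde{\mathcal O}(L\,d^{L/2}\sqrt T)$ |
| $1/2<\alpha<1$ | $\Omega(d^{L-1}\sqrt T)$ | $\mathcal O(L2^{L/2}d^{L-1}\sqrt T)$ |
| $\alpha=1$ | $\Omega(d^{3L/2-1}\sqrt T)$ | $\mathcal O(L^22^{L/2}d^{3L/2-1}\sqrt T)$ |

The two transitions have different causes. Beyond $\sqrt T$, correlated fluctuations along a path can decide which intervention is best while leaving the law of each individual mechanism unchanged. The intermediate observations remain useful, because they cancel the noise that the graph amplifies. At a linear budget, fluctuations create noise at the reward node itself, and this benefit is lost too.

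**Related literature.** The closest studies are [3, 4]. The time-invariant bounds of [5] constrain individual weights rather than column norms, so their exponents are not comparable with ours. Regret in hindsight is studied in [6] for fixed mechanisms and an adversary whose actions are observed. It is studied in [7, 8] for a known, fixed mechanism from actions to a mediator. In our setting every mechanism is unknown and may change without being observed. Corrupted linear bandits are treated in [9, 10].

Lemma 1 shows that the reward is linear in $K$ known features. Given this, the adversarial linear bandit algorithm of [11] yields $\tilde{\mathcal O}(L\sqrt{nKPT})$ from rewards alone. Our upper bound moves the factor $P$ from $T$ to $C$, which is impossible from rewards alone (Proposition 11).

The algorithm borrows optimistic regularization [12], online fitting of a predictor [13], the log-determinant barrier [14], and the use of a small barrier to stabilize entropy [15]. Its estimator is a node-by-node form of doubly robust estimation [16]. The lower bounds combine new constructions with standard testing arguments [17].

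**Notations.** We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $\odot$ for the entrywise product. For a distribution $p$ and a function $f$, $\langle p,f\rangle=\sum_ap(a)f(a)$. The symbols $c,c'$ denote positive absolute constants that may change between statements. The notation $\tilde{\mathcal O}$ hides logarithmic factors.

## 2 Causal Bandit Model

**Causal graphical model.** Let $\mathcal G$ be a known directed acyclic graph on $[N]$, in topological order, with reward node $N$. Nodes with no directed path to $N$ are discarded. The maximum in-degree is $d$, and the longest path has $L\ge1$ edges. Let $\mathcal I$ be the set of non-root nodes and $n=|\mathcal I|$.

As in [3], a weight matrix $\mathbf W$ is *admissible* if it is supported on the edges and its columns have norm at most 1. It generates
$$\mathbf X=\mathbf W^\top\mathbf X+\boldsymbol\epsilon .$$
The noise terms are independent across nodes and rounds. Each has a known mean $\nu_i\in[-1,1]$, and $\epsilon_i-\nu_i$ is 1-sub-Gaussian, possibly degenerate. We do not assume that $\mathbf X$ is bounded.

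**Intervention model.** A *model* $\Theta$ is a pair of admissible matrices, one observational and one interventional. Their $i$-th columns, restricted to the parents $\mathrm{pa}(i)$, are $\Theta_{i,0}$ and $\Theta_{i,1}$. For an intervention $a\in\mathcal A=2^{\mathcal I}$, put $a_i=\mathbb 1\{i\in a\}$. The matrix $\Theta_a$ has columns $\Theta_{i,a_i}$, and $\mu^\Theta(a)$ is the mean of $X_N$ under $\Theta_a$.

**Path counts.** A *full path* runs from a root to $N$, and $P$ is the number of full paths. Let $Q_i$ count the paths from roots to $i$, and $P_i$ the paths from $i$ to $N$. Trivial paths are included, so $P_N=1$ and $Q_i=1$ for a root.

Let $\mathcal K_i$ be the family of subsets of $\mathcal I$ that are contained in some path ending at $i$, including the empty set. Put $K_i=|\mathcal K_i|$, $\mathcal K=\mathcal K_N$ and $K=K_N$.

We use three examples. The *chain* has $n=L$, $P=1$ and $K=2^L$. The *hierarchical graph* of [2, 3] has $L$ layers of $d$ nodes followed by the reward, with consecutive layers completely connected. It has $n\le dL$, $P=d^L$ and $K=2(d+1)^{L-1}$. The *tree* is the complete $d$-ary tree of depth $L$, directed toward the reward.

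For every graph and $d\ge2$,
$$n\le2d^{L-1},\qquad P\le d^L,\qquad K\le2(2d)^{L-1}.\tag{1}$$
The last bound follows from $K_i\le2\sum_{j\in\mathrm{pa}(i)}K_j$, with $K_i=2$ when all parents of $i$ are roots.

## 3 Temporal Model Fluctuations

An unknown sequence of models $D(1),\dots,D(T)$ is fixed in advance. In round $t$, the learner chooses $a(t)$ and observes the vector $\mathbf X(t)$ generated by $D(t)_{a(t)}$. Both matrices may fluctuate, while each column depends on the intervention only through the status of its own node.

For an unknown nominal model $B$, let
$$\delta_i(t)=\max\{\|D_{i,0}(t)-B_{i,0}\|,\ \|D_{i,1}(t)-B_{i,1}\|\}\le2 .$$

**Deviation measures.** The aggregate deviation and the deviation frequency of [3] are
$$C_{\rm AD}=\max_i\sum_t\delta_i(t),\qquad C_{\rm DF}=\max_i\sum_t\mathbb 1\{\delta_i(t)\ne0\}.$$
The sequence has budget $C$ if $C_{\rm AD}\le C$. We always have $C_{\rm AD}\le2C_{\rm DF}$, and our lower-bound instances satisfy $C_{\rm AD}\le C_{\rm DF}\le C$. All results therefore hold for both measures. Taking $B=0$ shows that $C=T$ permits every sequence, so we assume $C\le T$.

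**Regret.** Write $\mu_t=\mu^{D(t)}$ and define
$$R(T)=\max_{a\in\mathcal A}\sum_{t=1}^T\mu_t(a)-\sum_{t=1}^T\mathbb E[X_N(t)].\tag{2}$$
Let $R^*_{\mathcal G}(T,C)$ be its minimax value over all noise laws and all sequences of budget $C$, for learners that know $C$. The regret in [3] has $T\max_a\mu^B(a)$ as its first term. By Lemma 2(d), the two regrets differ by at most $L^2\sqrt P\,C$.

## 4 Residual-LCB Algorithm

**Algorithm overview.** Estimating the average weights is not enough. On the chain $1\to2\to3$ with $\nu_1=1$, let both edges carry the same random sign, and let an intervention on node 2 reverse the first edge. Every weight averages to zero, yet the intervention changes the mean reward by 2.

Residual-LCB therefore fits a model only to reduce variance. It estimates the fitted model's error at each node without bias, and propagates these estimates to the reward.

**Reward decomposition.** Let $\chi_S(a)=(-1)^{|S\cap a|}$ and $\phi_i(a)=(\chi_S(a))_{S\in\mathcal K_i}$. Let $\mathcal H_i$ be the span of these characters. Equivalently, $\mathcal H_i$ is spanned by the functions that depend only on the restriction of $a$ to one path ending at $i$.

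For a matrix $\mathbf W$ and a path $\pi$, let $\mathbf W(\pi)$ be the product of the entries along $\pi$. The total effect of node $i$ on the reward is $g_i^\Theta(a)=\sum_{\pi:\,i\to N}\Theta_a(\pi)$.

**Lemma 1.** *For any model $\Theta$ and round $t$, let $h_i(a)$ be the mean of $X_i-\Theta_{i,a_i}^\top\mathbf X_{\mathrm{pa}(i)}-\nu_i$ under $D(t)_a$. Then $h_i\in\mathcal H_i$ and*
$$\mu_t(a)=\mu^\Theta(a)+\sum_{i\in\mathcal I}g_i^\Theta(a)h_i(a).\tag{3}$$
*Moreover, $\mu_t\in\mathcal H_N$, and $g_i^\Theta f\in\mathcal H_N$ for every $f\in\mathcal H_i$.*

*Proof.* The mean $x_i(a)$ of $X_i$ is $\sum_j\nu_j\sum_{\pi:j\to i}D(t)_a(\pi)$, which lies in $\mathcal H_i$. The other membership claims follow by concatenating paths. We have $\mathbf x=\Theta_a^\top\mathbf x+\boldsymbol\nu+\mathbf h$, with $h_i=0$ at the roots. Solving for $x_N$ gives (3). ∎

**Parameters.** For $T\ge2$, set
$$b=1+\sqrt{2\log(2NT^5)},\qquad m=b(L+1)\sqrt P,\qquad \gamma=\min\{1,\sqrt K\,mT^{-3/4}\},$$
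$$\bar V=8L^2Km^2/\gamma,\qquad V_0=L^2KT+\bar V,\qquad \beta=\bar V\sqrt{n/V_0}.$$
Let $p_0$ be uniform on $\mathcal A$, and let $\mathcal P$ be the set of distributions $p\ge\gamma p_0$. Define $\Sigma_i(p)=\mathbb E_{a\sim p}[\phi_i(a)\phi_i(a)^\top]$. The characters are orthonormal under $p_0$, so $\Sigma_i(p)\succeq\gamma\mathbf I$ on $\mathcal P$.

**Algorithm 1 (Residual-LCB).** Start with $\Theta(1)=0$. In round $t$:

1. *Intervention selection.* Set $\eta_t=\big(n/\sum_{s=0}^{t-1}V_s\big)^{1/2}$ and
$$\Psi_t(p)=\eta_t^{-1}\mathrm{KL}(p\|p_0)-\beta\log\det\Sigma_N(p).$$
Draw $a(t)$ from
$$p_t=\arg\max_{p\in\mathcal P}\Big\{\Big\langle p,\ \mu^{\Theta(t)}+\sum_{s=1}^{t-1}\hat\mu_s\Big\rangle-\Psi_t(p)\Big\}.$$

2. *Residuals and weights.* For each $i\in\mathcal I$, compute
$$r_i(t)=X_i(t)-\Theta_{i,a_i(t)}(t)^\top\mathbf X_{\mathrm{pa}(i)}(t)-\nu_i,\qquad w_i(t)=\phi_i(a(t))^\top\Sigma_i(p_t)^{-1}\phi_i(a(t)).$$

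3. *Reward estimation.* Define
$$\hat h_{i,t}(a)=\phi_i(a)^\top\Sigma_i(p_t)^{-1}\phi_i(a(t))\,r_i(t),\qquad e_t=\sum_{i\in\mathcal I}g_i^{\Theta(t)}\hat h_{i,t}.$$
Set $\hat\mu_t=\mu^{\Theta(t)}+e_t$ and $V_t=\langle p_t,e_t^2\rangle$.

4. *Model update.* Add $\frac{\gamma}{2K_im^2}\,w_i(t)r_i(t)\mathbf X_{\mathrm{pa}(i)}(t)$ to each column $\Theta_{i,a_i(t)}(t)$ and project it onto the unit ball. Keep the other columns. This defines $\Theta(t+1)$.

**Weight designs.** The weights satisfy
$$w_i(t)\le K_i/\gamma,\qquad\mathbb E[w_i(t)\mid\text{past}]=K_i.\tag{4}$$
In [3, 9], samples of high leverage receive small weights in order to limit bias. Here they receive large weights, since the reward estimate is unbiased and these samples dominate its variance.

## 5 Regret Analysis

Section 5.1 bounds the regret of Residual-LCB, and Section 5.2 gives lower bounds. Section 5.3 compares them with the rates for small budgets.

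### 5.1 Regret Upper Bound

We first control how errors accumulate along paths. The proof is in Appendix A.

**Lemma 2 (Path bounds).** *The following hold for every model and intervention, with sums over $i\in\mathcal I$.*

(a) *For all reals $y_i$, $\big(\sum_i|g_i^\Theta(a)y_i|\big)^2\le L\sum_iP_iy_i^2$.*

(b) *$\sum_iP_iK_i\le2LK$ and $\sum_iP_i\le\sum_iP_iQ_i\le LP$.*

(c) *If all $|\epsilon_j|\le b$, then $\|\mathbf X_{\mathrm{pa}(i)}\|\le bL\sqrt{Q_i}$ and $|X_i|\le b(L+1)\sqrt{Q_i}$. The same bounds hold for means with $b$ replaced by $1$, and for $L^2$ norms with $b$ replaced by $\sqrt2$.*

(d) *Under budget $C$, $\sum_t|\mu_t(a)-\mu^B(a)|\le L^2\sqrt P\,C$.*

Let $\mathcal E$ be the event that $|\epsilon_i(t)|\le b$ for all $i$ and $t$. Then $\mathbb P(\mathcal E^c)\le T^{-4}$. On $\mathcal E$, Lemma 2(c) gives $\|\mathbf X_{\mathrm{pa}(i)}(t)\|\le m$ and $|r_i(t)|\le2m$. Both bounds also hold unconditionally in $L^2$.

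**Lemma 3 (Reward estimator).** *We have $\mathbb E[\hat\mu_t\mid\text{past}]=\mu_t$, $e_t\in\mathcal H_N$, and*
$$V_t\le L\sum_iP_i\,w_i(t)r_i(t)^2.$$
*In particular, $V_t\le\bar V$ on $\mathcal E$, and $\mathbb E V_t\le\bar V$, for $t\ge1$.*

*Proof.* Apply Lemma 1 with $\Theta=\Theta(t)$. Since $h_i$ is linear in $\phi_i$, the estimator $\hat h_{i,t}$ is unbiased for $h_i$. This gives the first two claims. Next, $\langle p_t,\hat h_{i,t}^2\rangle=w_i(t)r_i(t)^2$, so Lemma 2(a) gives the displayed bound. The last claims follow from (4) and Lemma 2(b). ∎

The next lemma shows that the amplification factor $P$ is paid only in proportion to the deviations.

**Lemma 4 (Cumulative variance).** *Under budget $C$,*
$$\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_{t=1}^TV_t\Big]\le4L^2K(T+4L^2PC)+2\bar V.$$

*Proof.* Fix $i$ and $t$. Write $z=\mathbf X_{\mathrm{pa}(i)}(t)$, $w=w_i(t)$, $r=r_i(t)$ and $\lambda=\gamma/(2K_im^2)$. Let $\theta$ be the fitted column in use, $\theta'$ its update, and $\theta^\circ$ the corresponding nominal column. Put $r^\circ=X_i(t)-\theta^{\circ\top}z-\nu_i$, so that $(\theta-\theta^\circ)^\top z=r^\circ-r$.

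On $\mathcal E$ we have $\lambda w\|z\|^2\le\frac12$. Projection does not increase the distance to $\theta^\circ$, so
$$\|\theta'-\theta^\circ\|^2-\|\theta-\theta^\circ\|^2\le\lambda w\big(2r(r^\circ-r)+\tfrac12r^2\big)\le\lambda w\big((r^\circ)^2-\tfrac12r^2\big).$$
Telescoping for both columns of node $i$ gives
$$\sum_tw_i(t)r_i(t)^2\le2\sum_tw_i(t)r_i^\circ(t)^2+8K_im^2/\gamma\qquad\text{on }\mathcal E.$$

Now $r^\circ=(D_{i,a_i(t)}(t)-\theta^\circ)^\top z+\epsilon_i(t)-\nu_i$. Given the past and $a(t)$, its second moment is at most $1+2L^2P\delta_i(t)^2$. By (4) and $\sum_t\delta_i(t)^2\le2C$,
$$\mathbb E\sum_tw_i(t)r_i^\circ(t)^2\le K_i(T+4L^2PC).$$
Multiply by $LP_i$, sum over $i$, and apply Lemmas 3 and 2(b). ∎

Entropy regularization alone would require forced exploration whose cost is of order $\sqrt T$, with a coefficient that grows with $P$. The barrier avoids this cost.

**Lemma 5 (Stability).** *Let $p,q\in\mathcal P$, $e\in\mathcal H_N$ and $V=\langle p,e^2\rangle$. Let $\mathrm D_t$ be the Bregman divergence of $\Psi_t$. If $\eta_tV\le\beta$, then*
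$$\langle q-p,e\rangle-\mathrm D_t(q,p)\le\tfrac32\eta_tV.$$

*Proof.* Let $\lambda_1\ge\dots\ge\lambda_K$ be the eigenvalues of $\Sigma_N(p)^{-1}\Sigma_N(q)$, and put $F=\sum_k(\lambda_k-1-\log\lambda_k)$. Then $\mathrm D_t(q,p)=\mathrm{KL}(q\|p)/\eta_t+\beta F$.

Since $\log\lambda\le\lambda/2$, we have $\lambda_1\le2+2F$. As $e$ is linear in $\phi_N$, this gives $\langle q,e^2\rangle\le(2+2F)V$. By Cauchy–Schwarz and $\sum_a(\sqrt{q(a)}-\sqrt{p(a)})^2\le\mathrm{KL}(q\|p)$,
$$\langle q-p,e\rangle\le\sqrt{2\,\mathrm{KL}(q\|p)\,\langle q+p,e^2\rangle}\le\frac{\mathrm{KL}(q\|p)}{\eta_t}+\frac{\eta_t}2(3+2F)V.$$
The term $\eta_tFV$ is at most $\beta F$. ∎

**Theorem 6 (Regret upper bound).** *On every graph and for every budget $C$, Residual-LCB satisfies*
$$R(T)\le c\,L\sqrt{nK}\Big(\sqrt{T+L^2PC}+(K+m^2)\,T^{1/4}\log T\Big).$$
*The algorithm does not use $C$.*

*Proof sketch.* Lemma 5 bounds the regret for the estimated rewards by a multiple of $\sqrt{n\sum_tV_t}$, plus the cost of the barrier. Lemma 3 transfers this to the true rewards, and Lemma 4 bounds the sum. The full proof is in Appendix B.

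### 5.2 Regret Lower Bound

Put $\Gamma(\mathcal G)=\max\{\sqrt K,n\}$.

**Theorem 7 (Regret lower bound).** *There are constants $A_L=\exp(\mathcal O(L^{5/2}))$ such that the following hold, even for learners that know the nominal model and the noise law.*

(i) *On every graph, if $C\ge A_L\Gamma\sqrt T$, then $R^*_{\mathcal G}(T,C)\ge c\,\Gamma\sqrt T$.*

(ii) *On every graph, if $C\ge P^2\Gamma^2$, then $R^*_{\mathcal G}(T,C)\ge c\,2^{-7L}\,\Gamma\sqrt{PC}$.*

(iii) *On the tree with $d,L\ge2$, if $C\ge d^{3L-2}$, then $R^*_{\mathcal G}(T,C)\ge c\,d^{3L/2-1}\sqrt C$.*

The three parts share one construction. We place random signs on the edges of a hidden full path and bias only their product. The mean reward responds to this product. The task is to ensure that the rest of the observation reveals little about it.

**Masks.** Let $\mathcal G_1\subseteq\mathcal G$ be a union of full paths. A *mask* on $\mathcal G_1$ specifies a noise law with $\nu_i=1$ at the roots of $\mathcal G_1$. For each full path $\pi$ of $\mathcal G_1$, it also specifies a random pair of matrices $(\mathbf M,\boldsymbol\Lambda)$ such that $\mathbf M+\boldsymbol\Lambda\odot\xi$ is admissible for every sign matrix $\xi$.

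Take $\xi$ uniform and independent of this pair. Let $q_\pi$ be the law of the observation generated by $\mathbf M+\boldsymbol\Lambda\odot\xi$. Define a number and a signed measure by
$$\kappa_\pi=\mathbb E[\boldsymbol\Lambda(\pi)],\qquad\psi_\pi(\cdot)=\kappa_\pi^{-1}\,\mathbb E\big[\xi(\pi)\,\mathbb 1\{\text{observation}\in\cdot\}\big].$$
The mask has *parameters* $\kappa,\sigma>0$ if there is a measure $q_*$ such that, for every $\pi$,
$$\kappa_\pi\ge\kappa,\qquad q_\pi\ge q_*,\qquad\|\psi_\pi\|_*^2:=\int\Big(\frac{d\psi_\pi}{dq_*}\Big)^2dq_*\le\sigma^{-2}.$$

**Lemma 8.** *Fix such a mask, a learner, and a number of rounds $H$. There is a distribution over models, obtained from the mask by choosing the path and signs, under which $H$ independent draws give expected regret at least*
$$\tfrac1{32}\min\{\kappa H,\ \sigma\,\Gamma(\mathcal G_1)\sqrt H\}.$$

*Proof.* In this proof, $\mathcal I,\mathcal K,n,K$ refer to $\mathcal G_1$. Fix a family $\mathcal F\subseteq\mathcal K$ and a full path $\pi_S$ containing each $S\in\mathcal F$. For $s\in\{\pm1\}^{\mathcal F}$ and $0<\varepsilon\le\kappa/2$, generate a model as follows.

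1. Draw $S$ uniformly from $\mathcal F$, and draw the pair $(\mathbf M,\boldsymbol\Lambda)$ for $\pi_S$.
2. Draw $\xi$ with density $1+\varepsilon s_S\,\xi(\pi_S)/\kappa_{\pi_S}$ relative to the uniform law.
3. Use $\mathbf M+\boldsymbol\Lambda\odot\xi$ as the observational matrix. For the interventional matrix, negate the columns of $\xi$ indexed by $S$.

Each node of $S$ is the head of exactly one edge of $\pi_S$. Intervention $a$ therefore multiplies the product of signs along $\pi_S$ by $\chi_S(a)$. Let $q_0$ be the average of the laws $q_{\pi_S}$. The observation under $a$ has law
$$q_{s,a}=q_0+\frac{\varepsilon}{|\mathcal F|}\sum_{S\in\mathcal F}s_S\chi_S(a)\,\psi_{\pi_S}.\tag{5}$$
The density of the signs is at least $\frac12$, so $q_{s,a}\ge q_*/2$. Bounding KL divergence by $\chi^2$ divergence gives
$$\mathrm{KL}(q\|q_{s,a})\le2\|q-q_{s,a}\|_*^2\qquad\text{for }q=q_0\text{ or }q=q_{s',a}.\tag{6}$$

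Expand the mean reward over paths. The only path containing all edges of a full path $\pi$ is $\pi$ itself. Hence $\mathbb E[\xi(\pi)X_N]=\kappa_\pi$ under uniform signs, and $\int x_N\,d\psi_\pi=1$. By (5), the mean reward of $a$ equals a constant plus $\varepsilon f_s(a)$, where
$$f_s(a)=\frac1{|\mathcal F|}\sum_{S\in\mathcal F}s_S\chi_S(a).$$
An expected maximum is at least the maximum of the expectations, and each model is independent of the action chosen in its round. The expected regret is thus at least $\varepsilon\sum_{t\le H}\mathbb E[\max_af_s(a)-f_s(a(t))]$. We use two choices of $\mathcal F$.

*All subsets.* Take $\mathcal F=\mathcal K$ and $s_S=\chi_S(u)$, with $u$ a uniform subset of $\mathcal I$. Then $|f_s|\le1=f_s(u)$, and $\mathbb E_uf_s(a)=1/K\le\frac12$ for each fixed $a$. Put $\varepsilon=\min\{\kappa/2,\sigma\sqrt{K/H}/8\}$.

Let $\mathbb P_u$ be the law of the interaction, and $\mathbb P_0$ its law when observations are independent draws from $q_0$. By the chain rule, (6), and orthogonality of the characters in $u$,
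$$\mathbb E_u\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le\frac{2H\varepsilon^2}{K\sigma^2}\le\frac1{32}.$$
Pinsker's inequality bounds the average total variation by $\frac18$. The average of $f_s(a(t))$ is therefore at most $\frac12+\frac28$, and the regret is at least $\varepsilon H/4$.

*Singletons.* Take $\mathcal F=\{\{i\}:i\in\mathcal I\}$, $s$ uniform, and $\varepsilon=\min\{\kappa/2,\sigma n/(4\sqrt H)\}$. By (6), reversing one coordinate of $s$ changes the law of the interaction by KL divergence at most $8H\varepsilon^2/(n\sigma)^2\le\frac12$. Hence $\chi_{\{i\}}(a(t))\ne s_{\{i\}}$ with average probability at least $\frac14$, for every $i$ and $t$. Each disagreement costs $2\varepsilon/n$, so the regret is at least $\varepsilon H/2$.

The better of the two choices proves the lemma. ∎

Appendix C constructs three masks and deduces Theorem 7. The mask for part (i) is the most delicate, since losing a constant factor per edge could erase the entire bound on a chain. It uses noise whose scale is random over a wide logarithmic range, which reduces the loss per edge to $1+1/L$.

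### 5.3 Comparison with the Time-invariant Setting

To locate the first transition we need the rate for small budgets. The upper bound below combines the weighted regression of [9] with Lemma 2. The proof is in Appendix D.

**Proposition 9.** *On every graph,*
$$R^*_{\mathcal G}(T,C)\le\tilde{\mathcal O}\big(L\,d^{L/2}\sqrt T+L^2(dP)^{3/2}(C+1)\big).$$
*On the tree with $L\ge2$, $R^*_{\mathcal G}(T,0)\ge\frac14d^{L/2}\sqrt T$.*

**Corollary 10 (Three regimes).** *Let $d,L\ge2$, and let $R^*_{d,L}$ be the supremum of $R^*_{\mathcal G}$ over graphs of in-degree at most $d$ and depth at most $L$. If $T\ge d^{c'L}$ and $2A_Ld^{L-1}\sqrt T\le C\le T$, then*
$$c\ \le\ \frac{R^*_{d,L}(T,C)}{d^{L-1}\sqrt T+d^{3L/2-1}\sqrt C}\ \le\ c'L^22^{L/2}.$$
*For $C=T^\alpha$ with $\alpha\ne\frac12$, the table in Section 1 holds for all $T\ge T_0$, where $\log T_0=\mathcal O_\alpha(L\log d+L^{5/2})$.*

*Proof.* Substitute (1) into Theorem 6. Its lower-order term is dominated when $T\ge d^{c'L}$. The tree has $d^{L-1}\le\Gamma\le2d^{L-1}$, so parts (i) and (iii) of Theorem 7 give the lower bound. For $\frac12<\alpha<1$ and $T\ge T_0$, we also have $L^2PC\le T$. The row $\alpha<\frac12$ follows from Proposition 9. ∎

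**Individual graphs.** Fix any graph and $\frac12<\alpha<1$. For all large $T$, Theorems 6 and 7 give
$$c\sqrt{KT}\le R^*_{\mathcal G}(T,T^\alpha)\le c'L\sqrt{nKT}.$$
In this regime, a family of graphs admits regret $\mathrm{poly}(N)\sqrt T$ if and only if $K$ is polynomial in $N$.

The effect of crossing $\sqrt T$ differs sharply between graphs. On the chain, the regret rises from $\tilde{\mathcal O}(L\sqrt T)$ to $\Omega(\sqrt{2^LT})$, the rate for $2^L$ unrelated arms. On the hierarchical graph, Residual-LCB has regret $\mathcal O(L^{3/2}(d+1)^{L/2}\sqrt T)$ for large $T$ and all $C\le T/(L^2d^L)$. Its exponent of $d$ is within an additive constant of the exponent in the time-invariant lower bound of [2].

**Value of the observations.** The latter guarantee requires observing the intermediate nodes, as Appendix E shows.

**Proposition 11.** *On the hierarchical graph with $d$ even, suppose $C\ge10^4(d/2)^{L-1}\sqrt T$. Every learner that observes only $X_N$ has worst-case regret at least $c\,(d/2)^{L-1}\sqrt T$.*

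At $C=T$, by contrast, Theorem 7(ii) is within a factor $2^{\mathcal O(L)}\sqrt n$ and logarithms of the reward-only bound from Section 1.

## 6 Concluding Remarks

Against the best fixed intervention for the actual weights, linear causal bandits admit $\sqrt T$ regret at every deviation budget. The budget determines the dependence on the graph. In the worst case, the exponent of $d$ takes the three values $L/2$, $L-1$ and $3L/2-1$.

Several questions remain open. On individual graphs, our bounds differ by up to $L\sqrt n$ in the middle regime, and by a further factor $2^{\mathcal O(L)}$ at linear budgets. We do not determine the shape of the transition at $C\asymp\sqrt T$, and the threshold $A_L$ is not optimized. Finally, Residual-LCB solves a convex program over $2^n$ interventions, so we make no claim of computational efficiency.

## Appendix A: Proof of Lemma 2

(a) For each $k$, the sum of $\Theta_a(\pi)^2$ over paths with $k$ edges ending at $N$ is at most 1. This follows by induction, since extending a path backward in all possible ways multiplies its squared weight by a squared column norm. Paths starting in $\mathcal I$ have lengths $0,\dots,L-1$. Cauchy–Schwarz over these paths gives the claim.

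(b) Consider triples $(i,S,\pi)$ with $S\in\mathcal K_i$ and $\pi:i\to N$. Map each to the union of $S$ and the nodes of $\pi$. The image belongs to $\mathcal K$ and has at most $L$ elements, one of which is $i$. Given the image and $i$, the topological order determines $\pi$ and $S\setminus\{i\}$. Each image thus has at most $2L$ preimages.

For the second claim, $P_iQ_i$ counts the full paths through $i$, and each full path has at most $L$ non-root nodes.

(c) Let $L_i$ be the length of the longest path ending at $i$. We have $|X_i|\le|\epsilon_i|+\|\mathbf X_{\mathrm{pa}(i)}\|$, and $Q_i=\sum_{j\in\mathrm{pa}(i)}Q_j$ for $i\in\mathcal I$. Induction gives $\|\mathbf X_{\mathrm{pa}(i)}\|\le bL_i\sqrt{Q_i}$ and $|X_i|\le b(L_i+1)\sqrt{Q_i}$. The same induction applies to means and $L^2$ norms.

(d) Apply (3) with $\Theta=B$. By (c), $|h_i(a)|\le\delta_i(t)L\sqrt{Q_i}$. Summing over $t$ and using (a) and (b),
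$$\sum_t|\mu_t(a)-\mu^B(a)|\le CL\sum_i|g_i^B(a)|\sqrt{Q_i}\le CL\sqrt{L\cdot LP}.\qquad∎$$

## Appendix B: Proof of Theorem 6

Mean rewards are at most $m$ in absolute value. If $\gamma=1$, then $R(T)\le2mT\le2\sqrt Km^2T^{1/4}$ and we are done. Assume $\gamma<1$.

Let $a^*$ attain the maximum in (2). Let $u\in\mathcal P$ be the mixture that gives weight $1-\gamma$ to $a^*$ and $\gamma$ to $p_0$. By Lemma 3,
$$R(T)\le2\gamma mT+\mathbb E Z,\qquad Z=\sum_{t=1}^T\langle u-p_t,\hat\mu_t\rangle.$$

**On the event $\mathcal E$.** The matrix $\Sigma_N(p)$ has trace $K$ and dominates $\gamma\mathbf I$. Hence
$$0\le\Psi_t\le n/\eta_t+\beta K\log T\quad\text{on }\mathcal P.$$
Also, $\Psi_t$ is nondecreasing in $t$.

Let $\Phi_0=0$ and $\Phi_t=\max_{q\in\mathcal P}\{\langle q,\sum_{s\le t}\hat\mu_s\rangle-\Psi_t(q)\}$. By first-order optimality of $p_t$, every $q\in\mathcal P$ satisfies
$$\begin{aligned}\Big\langle q,\sum_{s\le t}\hat\mu_s\Big\rangle-\Psi_t(q)&\le\Big\langle p_t,\sum_{s<t}\hat\mu_s+\mu^{\Theta(t)}\Big\rangle-\Psi_t(p_t)-\mathrm D_t(q,p_t)+\langle q,e_t\rangle\\&\le\Phi_{t-1}+\langle p_t,\hat\mu_t\rangle+\langle q-p_t,e_t\rangle-\mathrm D_t(q,p_t).\end{aligned}$$
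On $\mathcal E$ we have $\eta_tV_t\le\eta_1\bar V=\beta$, so Lemma 5 applies. Telescoping gives
$$Z\le\Psi_T(u)+\tfrac32\sum_{t=1}^T\eta_tV_t\le4\Big(n\sum_{t=0}^TV_t\Big)^{1/2}+\beta K\log T.$$
The last step uses $V_t\le V_0$ and $\sum_{t\ge1}V_t/\sqrt{V_1+\dots+V_t}\le2\sqrt{V_1+\dots+V_T}$. Jensen's inequality and Lemma 4 now yield
$$\mathbb E[Z\mathbb 1_{\mathcal E}]\le4\sqrt{n(5L^2KT+16L^4KPC+3\bar V)}+\beta K\log T.$$

**Outside $\mathcal E$.** Since $e_t\in\mathcal H_N$, we have $\max_ae_t(a)^2\le KV_t/\gamma$. Using $\mathbb EV_t\le\bar V$,
$$\|Z\|_{L^2}\le2T\big(m+\sqrt{K\bar V/\gamma}\big)\le8L\sqrt K\,T^{7/4}.$$
Cauchy–Schwarz gives $\mathbb E[Z\mathbb 1_{\mathcal E^c}]\le8L\sqrt K$.

**Collecting terms.** The choice of $\gamma$ gives
$$\gamma mT=\sqrt Km^2T^{1/4},\qquad\beta K\le8L\sqrt{nK}\cdot\sqrt K\,mT^{1/4},$$
$$\sqrt{n\bar V}=L\sqrt{8nK}\,\frac m{\sqrt\gamma}\le L\sqrt{8nK}\Big(\sqrt T+\frac{m^2}{\gamma\sqrt T}\Big)\le L\sqrt{8nK}\big(\sqrt T+mT^{1/4}\big).$$
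The theorem follows from $\sqrt Km\le K+m^2$. ∎

## Appendix C: Proof of Theorem 7

A *bump* on an interval of length $\ell$ is the density $30u^2(1-u)^2$ on $[0,1]$, rescaled to that interval. It vanishes at the endpoints, and its Fisher information is $J=\int(f')^2/f=40/\ell^2$.

If $U$ has bump density $f$ and $\zeta$ is an independent uniform sign, then
$$\mathbb E\big[\,\mathbb E[\zeta\mid U+h\zeta]^2\,\big]\le Jh^2.\tag{7}$$
Indeed, with $f_\pm=f(\cdot\mp h)$, the left side equals
$$\frac12\int\frac{(f_+-f_-)^2}{f_++f_-}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le4h^2\int\big((\sqrt f)'\big)^2=Jh^2.$$

### C.1 Rare fluctuations: part (i)

Take $\mathcal G_1=\mathcal G$ and nominal model zero. Roots have noise $\mathcal N(1,1)$, and the reward has noise $\mathcal N(0,1)$. Every other node has noise $\tau Z$, where $Z$ is standard normal, $\tau=e^{-U}$, and $U$ is an independent bump on $[0,\sqrt{40L}]$. Thus $J=1/L$ and $\tau\in[\tau_{\min},1]$, with $\tau_{\min}=e^{-\sqrt{40L}}$. These laws are 1-sub-Gaussian after centering. Let $q_\epsilon$ be the joint noise law, and set
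$$\rho=\frac C{2T},\qquad\lambda_0=\frac{\tau_{\min}^2}{16},\qquad\lambda=\frac12\Big(\frac{\lambda_0}2\Big)^{L+1}.$$

Let $\mathbf M=0$. With probability $\rho$ the round is *active*, and $\boldsymbol\Lambda$ equals $\lambda$ on $\pi$ and zero elsewhere. Otherwise $\boldsymbol\Lambda=0$. We can take $\kappa=\rho\lambda^L$ and $q_*=q_\epsilon/2$. We show that $\sigma=1/5$ is valid.

**Likelihood ratio.** Let $\pi$ have $k$ edges, node values $x_0,\dots,x_k$ and noise scales $\tau_1,\dots,\tau_k$, where $\tau_k=1$. All expectations in this calculation are under pure noise. Given the scales and signs, an active round has likelihood ratio
$$\prod_{l=1}^k\exp\Big(\lambda\xi_ly_l-\frac{\lambda^2x_{l-1}^2}{2\tau_l^2}\Big),\qquad y_l=\frac{x_{l-1}x_l}{\tau_l^2}.$$
Inactive rounds contribute nothing to $\psi_\pi$. Averaging against $\xi(\pi)$ gives
$$\frac{d\psi_\pi}{dq_\epsilon}=\mathbb E[W\mid\mathbf X],\qquad W=\prod_{l=1}^k\frac{\sinh(\lambda y_l)}\lambda\,e^{-\lambda^2x_{l-1}^2/(2\tau_l^2)}.$$

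**Leading term.** Put $W_0=\prod_ly_l=x_0x_k\prod_{0<l<k}Z_l^2$. Let $\varphi_\tau$ be the $\mathcal N(0,\tau^2)$ density. For $\tau=e^{-u}$ we have $\partial_u\varphi_\tau(x)=(1-x^2/\tau^2)\varphi_\tau(x)$. Integration by parts in $u$ gives
$$\mathbb E[Z_l^2\mid x_l]=\mathbb E\big[1+f'(U_l)/f(U_l)\ \big|\ x_l\big].$$
The score $f'/f$ has mean zero, so this variable has second moment at most $1+J$. By independence across nodes,
$$\big\|\mathbb E[W_0\mid\mathbf X]\big\|_{L^2}^2\le2(1+1/L)^{k-1}\le2e.$$

**Remainder.** Let $Y=\tau_{\min}^{-2}\sum_{l=0}^kx_l^2$, so that $\sum_l|y_l|\le Y$. Since $1\le\sinh(y)/y\le e^{|y|}$, the ratio $W/W_0$ lies in $[e^{-\lambda Y},e^{\lambda Y}]$. We also have $|W_0|\le\lambda_0^{-k}e^{\lambda_0Y}$ and, by convexity, $e^{\lambda Y}-1\le(\lambda/\lambda_0)e^{\lambda_0Y}$. Hence
$$|W-W_0|\le\lambda\lambda_0^{-k-1}e^{2\lambda_0Y}.$$
Every node satisfies $\mathbb Ee^{x_l^2/4}\le4$, so $\|e^{2\lambda_0Y}\|_{L^2}\le2^{k+1}$. This gives $\|W-W_0\|_{L^2}\le\frac12$, and therefore
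$$\|\psi_\pi\|_*^2\le2\big(\sqrt{2e}+\tfrac12\big)^2<25.$$

**Budget.** Apply Lemma 8 with $H=T$. The number of active rounds is binomial with mean $C/2$, and exceeds $C$ with probability at most $e^{-C/6}$. Every sequence here has regret at most $2T$. Discarding the sequences that exceed the budget,
$$R^*_{\mathcal G}(T,C)\ge\tfrac1{32}\min\{\lambda^LC/2,\ \Gamma\sqrt T/5\}-2Te^{-C/6}.\tag{8}$$
Take $A_L=10^4\lambda^{-L}=\exp(\mathcal O(L^{5/2}))$. The first term is then $\Gamma\sqrt T/160$. The second is at most $0.0012\sqrt T$ whenever $C\ge10^4\sqrt T$. This proves (i).

### C.2 Persistent fluctuations on any graph: part (ii)

Take $\mathcal G_1=\mathcal G$ and nominal model zero. The noise is deterministic, equal to 1 at roots and 0 elsewhere. We use the mask in the first $H=\lfloor C\rfloor$ rounds and the nominal model afterward. The budget is respected, and later rounds contribute no regret.

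On each edge $(j,i)$, let $v_{ji}=\sqrt{Q_j/Q_i}$. These weights have unit columns, and their product along any full path is $P^{-1/2}$. Let the $U_i$ be independent bumps on $[\frac12,\frac34]$, so $J=640$. Set
$$M_{ji}=U_iv_{ji},\qquad\Lambda_{ji}=v_{ji}/4.$$
The law $q_\pi$ does not depend on $\pi$, and we take it as $q_*$. We can take $\kappa=4^{-L}P^{-1/2}$. Every realized weight lies in $[v_{ji}/4,v_{ji}]$. By induction,
$$0<X_i\le Y_i:=\sum_jv_{ji}X_j\quad(i\in\mathcal I),\qquad X_N\ge4^{-L}\sqrt P.$$

The columns are independent, and $X_i$ is a function of column $i$ and $\mathbf X_{\mathrm{pa}(i)}$. They therefore remain independent given $\mathbf X$, and
$$\frac{d\psi_\pi}{dq_*}=\kappa_\pi^{-1}\prod_{(j,i)\in\pi}\omega_{ji},\qquad\omega_{ji}=\mathbb E[\xi_{ji}\mid\mathbf X_{\mathrm{pa}(i)},X_i].$$

Condition on $X_1,\dots,X_{i-1}$. Revealing the other signs in column $i$ can only increase the second moment of $\omega_{ji}$. Once they are revealed, $X_i/Y_i$ is a known shift of $U_i+\xi_{ji}\Lambda_{ji}X_j/Y_i$. By (7) and $X_i\le Y_i$,
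$$\mathbb E[\omega_{ji}^2X_i^2\mid X_1,\dots,X_{i-1}]\le J\Lambda_{ji}^2X_j^2.$$
Applying this along $\pi$, from the reward back to the root, gives $\mathbb E[X_N^2\prod_\pi\omega_{ji}^2]\le J^L\kappa_\pi^2$. Hence
$$\|\psi_\pi\|_*^2\le(16J)^L/P\le2^{14L}/P.$$
Apply Lemma 8 with $\sigma=2^{-7L}\sqrt P$. When $C\ge P^2\Gamma^2$, the second term attains the minimum. This proves (ii).

### C.3 Persistent fluctuations on a split graph: part (iii)

Keep the noise, the nominal model and $H$ from Section C.2. Suppose $\mathcal G_1$ and $\mathcal G_2$ are unions of full paths that share only node $N$. Edges outside them have weight zero.

On $\mathcal G_1$, put $\mathbf M=0$. Select one incoming edge for each non-root node of $\mathcal G_1$, including all edges of $\pi$. Let $\boldsymbol\Lambda$ be $\frac12$ on the selected edge into $N$, $1$ on the other selected edges, and zero elsewhere.

On $\mathcal G_2$, let $\mathbf M$ have the weights $v_{ji}$ computed within $\mathcal G_2$. Multiply those entering $N$ by a bump $U$ on $[-\frac12,\frac12]$. The resulting matrices are admissible, and
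$$X_N=\tfrac12\xi(\pi)+\sqrt{P(\mathcal G_2)}\,U.$$

The other non-root nodes of $\mathcal G_1$ are independent uniform signs, independent of $(\xi(\pi),U)$. All remaining nodes are deterministic. Thus $q_\pi=:q_*$ does not depend on $\pi$, and $\kappa=\frac12$. By (7), $\|\psi_\pi\|_*^2\le40/P(\mathcal G_2)$.

On the tree, assign $\lceil d/2\rceil$ branches at the reward to $\mathcal G_1$ and the rest to $\mathcal G_2$. Then $\Gamma(\mathcal G_1)\ge d^{L-1}/2$ and $P(\mathcal G_2)\ge d^L/3$. Lemma 8 gives regret at least $c\min\{C,d^{3L/2-1}\sqrt C\}$, which proves (iii). ∎

## Appendix D: Proof of Proposition 9

**Upper bound.** If node $i\in\mathcal I$ has a non-root parent, put $z_i(t)=\mathbf X_{\mathrm{pa}(i)}(t)$ and $d_i=d$. Otherwise put $z_i(t)=\boldsymbol\nu_{\mathrm{pa}(i)}$ and $d_i=1$. In both cases the regressors span at most $d_i$ dimensions, have norm at most $m$ on $\mathcal E$, and satisfy
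$$X_i(t)-\nu_i=D_{i,a_i(t)}(t)^\top z_i(t)+\zeta_i(t).$$
Here $\zeta_i(t)$ is $\sqrt2$-sub-Gaussian given the past and $z_i(t)$.

For each column, run weighted ridge regression on the rounds in which that column is used. Dropping the node index, define
$$\mathbf V_t=\mathbf I+\sum_{s<t}w_sz_sz_s^\top,\qquad u_t=\|z_t\|_{\mathbf V_t^{-1}},\qquad w_t=\min\{1,\bar u/u_t\},\qquad\bar u=\frac1{m(C+1)},$$
where $\|z\|_{\mathbf V}^2=z^\top\mathbf Vz$. The estimate is $\hat\theta_t=\mathbf V_t^{-1}\sum_{s<t}w_sz_s(X_i(s)-\nu_i)$.

We use [18, Theorem 1]. For predictable vectors $y_s$ and conditionally $\varsigma$-sub-Gaussian noise $\zeta_s$, it states that with probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{s<t}y_s\zeta_s\Big\|^2_{\mathbf V_t^{-1}}\le\varsigma^2\big(\log\det\mathbf V_t+2\log(1/\delta)\big),\qquad\mathbf V_t=\mathbf I+\sum_{s<t}y_sy_s^\top.$$
Apply it to each column with vectors $\sqrt{w_s}z_s$, noise $\sqrt{w_s}\zeta_s$ and $\delta=1/(2NT^2)$. Call the intersection of these events with $\mathcal E$ the good event, and put $\iota=\log(4NT^2m^2)$.

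On the good event, $\log\det\mathbf V_t\le d_i\iota$. In the $\mathbf V_t$-norm, deviations contribute at most $\sum_sw_su_sm\delta_i(s)\le1$ to the estimation error, and regularization contributes at most 1. The nominal column is thus within $\varrho_i=\sqrt{6d_i\iota}+2$ of $\hat\theta_t$.

The learner chooses $a(t)$ and a model $\Theta(t)$ within these confidence sets to maximize $\mu^{\Theta(t)}(a(t))$. If a set contains no admissible column, it chooses arbitrarily. Lemma 2(d), optimism and (3) give
$$R(T)\le L^2\sqrt PC+\mathcal O(m)+\mathbb E\sum_{t,i}g_i^{\Theta(t)}(a(t))\big(\Theta_{i,a_i(t)}(t)-D_{i,a_i(t)}(t)\big)^\top z_i(t).$$
The bad event has probability at most $2T^{-2}$. Since $|g_i|\le P_i$, it contributes $\mathcal O(LPm)$ by Cauchy–Schwarz. On the good event, each inner product is at most $2\varrho_iu_i(t)+m\delta_i(t)$ in absolute value.

We have $\det\mathbf V_{t+1}=(1+w_tu_t^2)\det\mathbf V_t$ and $w_tu_t^2\le\bar um\le1$. Summing over both columns of node $i$,
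$$\sum_t\min\{u_i(t)^2,\ \bar u\,u_i(t)\}\le4d_i\iota.$$
By Lemma 2(a) and Cauchy–Schwarz over $t$, the terms with $u_i(t)\le\bar u$ contribute $\mathcal O\big(\iota\sqrt{TL\sum_iP_id_i^2}\big)$. The remaining terms, including the deviations, contribute $\mathcal O(LPm(d\iota)^{3/2}(C+1))$.

Finally, paths from nodes with a non-root parent have at most $L-2$ edges. Therefore $\sum_iP_id_i^2\le Ld^{L-1}+d^2Ld^{L-2}\le2Ld^L$, which proves the upper bound.

**Lower bound.** On the tree, let the roots equal 1. Give each of their $d^{L-1}$ children $j$ the incoming weights $\chi_{\{j\}}(a)/\sqrt d$, so that $X_j=\chi_{\{j\}}(a)\sqrt d$. Give the edge leaving $j$ weight $s_j/(2\sqrt{dT})$, for an unknown uniform sign $s_j$. The heads of these edges have $\mathcal N(0,1)$ noise. All later weights are $1/\sqrt d$, and all other non-root noise is zero.

Reversing one $s_j$ changes the law of the interaction by KL divergence $\frac12$. Hence $\chi_{\{j\}}(a(t))\ne s_j$ with average probability at least $\frac14$. Each disagreement costs $d^{-(L-2)/2}/\sqrt T$. Summing over $j$ and $t$ gives $\frac14d^{L/2}\sqrt T$. ∎

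## Appendix E: Proof of Proposition 11

Lemma 8 and its proof apply unchanged when the observation is $X_N$ alone. Split each layer in half to obtain $\mathcal G_1$ and $\mathcal G_2$. Modify the mask of Section C.3 in three ways:

1. Fix $U=\frac12$, and use $\mathbf M$ for both nominal matrices.
2. Give the roots of $\mathcal G_2$ noise $\mathcal N(0,1)$.
3. Use $\boldsymbol\Lambda$ with probability $\rho=C/(2T)$, and set it to zero otherwise.

The subgraph $\mathcal G_2$ now adds $\mathcal N(0,\tau^2)$ to the reward, where $4\tau^2=(d/2)^{L-1}$. We can take $\kappa=\rho/2$ and $q_*=\varphi_\tau/2$. Moreover,
$$\psi_\pi(y)=\varphi_\tau(y-\tfrac12)-\varphi_\tau(y+\tfrac12),\qquad\|\psi_\pi\|_*^2=8\sinh\frac1{4\tau^2}\le16\,(d/2)^{1-L}.$$
Since $K(\mathcal G_1)\ge(d/2)^{L-1}$, the argument for (8) gives regret at least
$$\tfrac1{128}\min\{C,\ (d/2)^{L-1}\sqrt T\}-2Te^{-C/6}.$$
The assumption on $C$ completes the proof. ∎
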